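# On the Trade-off between Nonconstructivity and Mind Changes in the Inductive Inference of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Zeugmann showed that all recursive functions can be learned in the limit from help-words whose length grows as slowly as any prescribed unbounded nondecreasing recursive function. We determine what this costs in mind changes. Let $m$ be nondecreasing and recursive, and allow $m(n)$ mind changes on the functions having a program at most $n$. In every Kolmogorov numbering, the optimal nondecreasing bound on the length of the help-words is $\log I_m(n)\pm O(1)$. Here $I_m(n)$ is the number of iterations of $x\mapsto x+m(x)+1$ needed to get from $0$ beyond $n$. Without a mind change bound, the optimum is the inverse busy beaver function relative to the halting problem.

For minimal identification of indexed families, $n$ mind changes require no help. We show that $\lfloor\varepsilon n\rfloor$ mind changes, for any rational $0<\varepsilon<1$, require $\log\log\log n\pm O(1)$ bits in the worst case. If minimality is dropped, a constant number of bits suffices.

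Keywords: inductive inference, recursive functions, nonconstructivity, advice, mind changes

## 1. Introduction

An unsolvable problem may become solvable when the algorithm is given a short word which is merely known to exist. The length of this word then tells how far the problem is from being solvable. This idea goes back to Bārzdiņš [1] and to Karp and Lipton [9].

Freivalds and Zeugmann [6] applied it to learning in the limit (cf. Gold [7]). In their model, for every $n$ there must be a help-word with which the strategy learns all recursive functions having a program at most $n$. The length of the help-word is the *amount of nonconstructivity*. By their Theorem 1, an arbitrarily slowly growing recursive amount suffices to learn all recursive functions. By their Theorems 5 and 6, finite learning requires $\Theta(\log n)$ bits in the worst case already for indexed families. The model was later extended to learning from text [8] and compared with probabilistic and frequency learning [10].

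These results concern two extremes, since a limit learner may change its mind any finite number of times and a finite learner may not do so at all. Mind change bounds depending on the index of the target were studied, without help-words, by Bārzdiņš, Freivalds and Podnieks [2, 4]. Smith [13] studied trade-offs between a constant number of strategies and a constant number of mind changes. To our knowledge, the amount of nonconstructivity needed under a growing mind change bound has not been determined.

In the present paper we determine it, up to an additive constant, for every nondecreasing recursive bound $m$ and every Kolmogorov numbering (Theorems 2 and 3). As everywhere below, amounts are taken to be nondecreasing. Some instances are as follows, where $\gamma$ and $c$ are rational.

| Mind changes $m(n)$ | Optimal amount, up to $O(1)$ |
|---|---|
| constant | $\log n$ |
| $\lfloor n^\gamma\rfloor$, $0<\gamma<1$ | $(1-\gamma)\log n$ |
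| $\lfloor cn\rfloor$, $c>0$ | $\log\log n$ |
| $n^2$ | $\log\log\log n$ |
| $2^n$ | $\log\log^* n$ |

It follows that in no Gödel numbering can Theorem 1 of [6] be strengthened by a fixed recursive mind change bound (Corollary 4). If mind changes are unrestricted, then it can be improved beyond all recursive rates, and Theorem 5 says exactly how far.

We then turn to indexed families. Here identification by enumeration finds minimal programs with $n$ mind changes and no help. Saving a fixed fraction of these mind changes costs $\log\log\log n\pm O(1)$ bits in the worst case. More generally, we obtain the worst-case amount for every $m$ of at least linear growth (Theorems 7 and 8). The triple logarithm is caused by the demand for minimal programs (Theorem 9). This contrasts with finite learning, where the lower bound of [6] does not depend on that demand.

## 2. Preliminaries

For recursion theory we refer to Rogers [11]. Let $\mathbb N=\{0,1,\dots\}$. Logarithms are to the base 2. The partial recursive and the recursive functions of one variable are denoted by $\mathcal P$ and $\mathcal R$, and those of two variables by $\mathcal P^2$ and $\mathcal R^2$. We write $f^t$ for the string $(f(0),\dots,f(t))$, and $\rho0^\infty$ for the function obtained by appending zeros to the string $\rho$.

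A *numbering* is a function $\psi\in\mathcal P^2$. We put $\psi_i=\psi(i,\cdot)$ and $\mathcal R_\psi=\{\psi_i\mid i\in\mathbb N\}\cap\mathcal R$. The least $\psi$-program of $f$ is $\min_\psi f$. If $\psi\in\mathcal R^2$, then $\mathcal R_\psi$ is an *indexed family*.

A numbering $\varphi$ is a *Gödel numbering* if for every numbering $\eta$ there is a compiler $q\in\mathcal R$ with $\eta_i=\varphi_{q(i)}$ for all $i$. It is a *Kolmogorov numbering* if one can always achieve $q(i)\le C(i+1)$ for a constant $C$ depending on $\eta$ (cf. Schnorr [12]).

We identify binary words with natural numbers in length-lexicographic order, so the word $w$ has length $|w|=\lfloor\log(w+1)\rfloor$. A *learner* is a partial recursive map from strings to $\mathbb N\cup\{?\}$, where $?$ stands for "no hypothesis." A *strategy* $S$ has a help-word as second argument, so that each $S(\cdot,w)$ is a learner. We fix an effective enumeration $S_0,S_1,\dots$ in which every strategy occurs infinitely often.

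**Definition 1** (cf. [3, 7]). A learner $A$ *identifies $f$ with respect to $\psi$* if all $A(f^t)$ are defined and converge to a $\psi$-program of $f$. The identification is *$\psi$-minimal* if the limit is $\min_\psi f$. The number of *mind changes* is obtained by erasing all $?$ from the output sequence and counting the terms that differ from their predecessor.

Identification without mind changes is finite identification. When a learner is told to *repeat*, it outputs its previous output, or $?$ if there is none. Throughout, $m$ is a nondecreasing recursive function.

**Definition 2.** Given $S$, $\psi$ and $m$, a word $w$ *serves* $n$ if $S(\cdot,w)$ identifies every $f\in\mathcal R\cap\{\psi_0,\dots,\psi_n\}$ with respect to $\psi$ with at most $m(n)$ mind changes. Let $d$ be nondecreasing. Then $S$ *identifies $\mathcal R_\psi$ with nonconstructivity $d$ and $m$ mind changes* if every $n$ is served by a word of length at most $d(n)$. The $\psi$-minimal version is analogous.

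Omitting the mind change bound gives Definition 4 of [6], except that we require $d$ to be nondecreasing instead of recursive. Constants hidden in $O(1)$ do not depend on $n$.

Our bounds are expressed by two counting functions.

**Definition 3.**

1. Let $x_0=0$ and $x_{j+1}=x_j+m(x_j)+1$. Put $I_m(n)=|\{j\mid x_j\le n\}|$.
2. Let $a_0=0$, let $b_j$ be the least $b$ with $b-a_j>m(b)$, and let $a_{j+1}=b_j+1$. The sequence ends with $a_j$ if there is no such $b$. Put $L_m(n)=|\{j\mid b_j\le n\}|$.

For $m(n)=\lfloor\varepsilon n\rfloor$ with $0<\varepsilon<1$, both functions are $\Theta(\log n)$.

## 3. Results

We begin with the class $\mathcal R$ and a Gödel numbering $\varphi$. Our first lemma combines learning from an upper bound on a program, due to Freivalds and Wiehagen [5], with an approximate version of the counting in [6, Theorem 5].

Let $\sigma_{i,t}$ be the longest string $(\varphi_i(0),\dots,\varphi_i(k-1))$, $k\le t$, each of whose entries is computed within $t$ steps. For $N\ge1$, let $T_{N,t}$ be the set of maximal elements of $\{\sigma_{i,t}\mid i<N\}$ under the prefix order.

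Every member of $T_{N,t}$ has an extension in $T_{N,t+1}$, and different members have no common extension. Hence $|T_{N,t}|$ is nondecreasing in $t$ and has a limit $\ell_N\in\{1,\dots,N\}$.

**Lemma 1.** *From $N,a\ge1$ one can effectively construct a total learner which, if $a\le\ell_N$, identifies every total $\varphi_i$, $i<N$, with at most $\ell_N-a$ mind changes.*

*Proof.* Write $T_t$ for $T_{N,t}$. Each $\tau\in T_s$ starts a chain $\tau=\tau_s,\tau_{s+1},\dots$, where $\tau_{t+1}$ is the lexicographically first extension of $\tau_t$ in $T_{t+1}$. Let $p(s,\tau)$ be an effectively obtained $\varphi$-program for the union of this chain.

On input $f^t$, the learner finds the least $s$ with $|T_s|=|T_t|$. If $|T_s|\ge a$ and some $\tau\in T_s$ is a prefix of $f^t$, then it outputs $p(s,\tau)$. Otherwise it repeats. At most one member of $T_s$ is a prefix of $f$. So at most one hypothesis is introduced for each of the values $a,\dots,\ell_N$ of $|T_t|$, and the mind change bound follows.

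Let $f=\varphi_i$ be total, $i<N$, and let $s$ be least with $|T_s|=\ell_N$. For $t\ge s$, extension is a bijection from $T_t$ to $T_{t+1}$. Thus the chains starting in $T_s$ contain all members of all these sets. For each $t\ge s$, the string $\sigma_{i,t}$ is therefore a prefix of a member of one of these chains.

Some chain occurs for infinitely many $t$, and so its union is $f$. Its first member $\tau$ has length at most $s$, and the learner outputs $p(s,\tau)$ from time $s$ on. ∎

It remains to list the pairs $(N,a)$ economically.

**Theorem 2.** *For every Gödel numbering $\varphi$ and every $m$, the class $\mathcal R$ can be identified with respect to $\varphi$ with nonconstructivity $\log I_m(n)+5$ and $m$ mind changes.*

*Proof.* Put $g_j=m(x_j)+1$. For each $k$ we form a list $P_k$. For every $g\in\{1,2,4,\dots\}$ such that $g\le g_j<2g$ for some $j<2^k$, let
$$N=\sum_{j<2^k,\ g_j<2g}g_j ,$$
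and put into $P_k$ all pairs $(N,a)$ with $a\in\{1,1+g,1+2g,\dots\}$ and $a\le N$. Since $N\ge g$, there are at most $2N/g$ such pairs. With $g$ ranging over powers of two, we obtain
$$|P_k|\le 2\sum_{j<2^k}g_j\sum_{g>g_j/2}\frac1g\le 8\cdot2^k .$$
The help-word $w$ selects entry number $w$ of the concatenation of $P_0,P_1,\dots$, and the strategy runs the corresponding learner of Lemma 1.

Given $n$, let $j=I_m(n)-1$, so that $x_j\le n<x_{j+1}$. Let $k$ be least with $j<2^k$, and let $g$ be the power of two with $g\le g_j<2g$. As $g_0\le\dots\le g_j$, the corresponding $N$ is at least $g_0+\dots+g_j=x_{j+1}>n$.

One of the listed pairs $(N,a)$ satisfies $0\le\ell_N-a\le g-1\le m(n)$. Its number $w$ serves $n$, and $w+1\le16\cdot2^k\le32\,I_m(n)$. ∎

For the lower bound we use the basic step of the classical diagonalization against learners (cf. [3, 7]). Let $\rho$ be a binary string and $f=\rho0^\infty$. A *refutation of $w$ over $\rho$* is a number $t\ge|\rho|$ such that $p=S(f^t,w)$ is a program and $\varphi_p(x)=f(x)$ for all $x\le t+1$. It *yields* the string $\rho'=(f(0),\dots,f(t),1)$. We need two facts.

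(A) Refutations can be searched for effectively. One exists if $S(\cdot,w)$ identifies $\rho0^\infty$.

(B) On every function extending $\rho'$, the learner $S(\cdot,w)$ outputs $p$, and $p$ is wrong. Moreover, $\varphi_p$ extends $\rho$ but contradicts $\rho'$. So the programs in a sequence of successive refutations are pairwise different.

Attacking each help-word separately would waste too many programs. Instead we attack all words along one string. We spend large programs first, so that the mind change bound shrinks while the mind changes accumulate.

**Theorem 3.** *Let $\varphi$ be a Kolmogorov numbering. If $S$ identifies $\mathcal R$ with respect to $\varphi$ with nonconstructivity $d$ and $m$ mind changes, then $d(n)\ge\log I_m(n)-O(1)$ for all $n$.*

*Proof.* We first construct a numbering $\theta$, uniformly in an arbitrary strategy $S$ and an integer $c\ge1$. Put $n_j=x_{cj}$ and $h_j=m(n_j)+1$. Divide $\mathbb N$ into consecutive intervals $B_0,B_1,\dots$ with $|B_j|=h_j$. Since $n_{j+1}-n_j\ge ch_j$, we have
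$$c(i+1)\le n_{j+1}\qquad\text{for all } i\in B_j. \tag{1}$$

For each $J=2,4,8,\dots$ we run a separate process. It starts with the empty string $\rho$ and with counters $z_w=0$ for $w<J/2$. It goes through the phases $j=2J-1,2J-2,\dots,J$ in this order. In phase $j$ it performs the following steps for each $i\in B_j$ in turn.

1. Define $\theta_i=\rho0^\infty$.
2. Search for a word $w<J/2$ with $z_w<h_{j+1}$ and a refutation of $w$ over $\rho$.
3. If one is found, replace $\rho$ by the string it yields and increase $z_w$ by one.

Functions $\theta_i$ that are never reached are nowhere defined.

We claim that in every process some search does not terminate. Suppose that process $J$ completes all its phases. For each refutation in phase $j$, charge $1/h_j$ to the word refuted. The total charge is then $J$.

Consider a word $w$ that is charged, and let $j$ be the last phase in which this happens. In that phase $w$ receives at most $1$. By the condition in Step 2, it was refuted fewer than $h_{j+1}$ times in the preceding phases. Those phases have numbers at least $j+1$, so each of these charges was at most $1/h_{j+1}$. Hence $w$ receives less than $2$ altogether. There are only $J/2$ words, a contradiction.

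So process $J$ gets stuck at some $i\in B_j$ with $j<2J$. Let $w<J/2$. If $z_w<h_{j+1}$, then $S(\cdot,w)$ does not identify $\theta_i$, by (A). Otherwise, by (B), it outputs at least $m(n_{j+1})+1$ different wrong programs on $\theta_i$. Thus
$$\text{no } S(\cdot,w),\ w<J/2,\text{ identifies }\theta_i\text{ with at most } m(n_{j+1})\text{ mind changes.}\tag{2}$$

Now let $\theta^{(e)}$ be the numbering constructed for $S_e$ and $c=4^e$, and put $\eta_{2^e(2i+1)-1}=\theta^{(e)}_i$. Let $C$ be the constant for compiling $\eta$ into $\varphi$. For the strategy $S$ of the theorem, choose $e$ with $S_e=S$ and $2^e\ge2C$, and let $c=4^e$. Then $\theta^{(e)}_i$ has a $\varphi$-program at most
$$C2^e(2i+1)\le c(i+1).$$
By (1) and (2), for every $J$ some $n'\le x_{2cJ}$ is served by no $w<J/2$. Therefore $d(x_{2cJ})\ge\log J-1$.

If $I_m(n)>4c$, let $J$ be the greatest power of two with $2cJ<I_m(n)$. Then $J\ge2$, $x_{2cJ}\le n$ and $J\ge I_m(n)/(4c)$. Consequently,
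$$d(n)\ge\log I_m(n)-\log c-3 .$$
If $I_m(n)\le4c$, the right-hand side is negative. ∎

In (2) a single function defeats all short words. Hence Theorem 3 remains true if the help-word may depend on the target as well as on $n$. It also remains true if only the functions $\rho0^\infty$ have to be learned, although these are learnable in the limit without help.

For arbitrary Gödel numberings we obtain the following.

**Corollary 4.** *For every Gödel numbering $\varphi$ and every $m$ there is an unbounded nondecreasing $d\in\mathcal R$ such that $\mathcal R$ cannot be identified with respect to $\varphi$ with nonconstructivity $d$ and $m$ mind changes.*

*Proof.* Let $\kappa$ be a Kolmogorov numbering, and let $h\in\mathcal R$ be a strictly increasing upper bound for a compiler from $\kappa$ into $\varphi$. Put $d(n)=\lfloor\frac12\log I_{m\circ h}(k)\rfloor$, where $k$ is least with $h(k)\ge n$.

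Suppose that some strategy succeeds. Compiling its hypotheses into $\kappa$ gives a strategy for $\kappa$ with nonconstructivity $d\circ h$ and $m\circ h$ mind changes. This contradicts Theorem 3. ∎

The same tools settle the case of unrestricted mind changes. Let $K$ be the halting problem. Fix a function $V$, partial recursive in $K$, that is optimal in the sense of Kolmogorov complexity. That is, for every $U$ partial recursive in $K$, each value $U(w)$ equals $V(w')$ for some $w'$ with $|w'|\le|w|+O(1)$. The inverse busy beaver function relative to $K$ is
$$\beta(n)=\min\{|w|\mid V(w)\text{ is defined and }V(w)\ge n\}.$$

**Theorem 5.** *Let $\varphi$ be a Gödel numbering. Then $\mathcal R$ can be identified in the limit with respect to $\varphi$ with nonconstructivity $\beta$. If it can be so identified with nonconstructivity $d$, then $d(n)\ge\beta(n)-O(1)$.*

*Proof.* There is a recursive $y(w,t)$ converging to $V(w)$ whenever $V(w)$ is defined. On input $(f^t,w)$, run the learner of Lemma 1 for $N=y(w,t)+1$ and $a=1$ on $f^t$, replacing $?$ by $0$. If $V(w)\ge n$, then $N$ stabilizes above $n$, and so $w$ serves $n$.

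Conversely, let $S$ be given. For each $w$, start with the empty string and refute $w$ again and again, always taking the first refutation found. Let $u(w)$ be a program for the union of the strings obtained, where $u\in\mathcal R$. If every search terminates, then $\varphi_{u(w)}$ is total, and by (B) it is not identified by $S(\cdot,w)$.

Otherwise there is a last string $\rho$, and by (A) the function $\rho0^\infty$ is not identified. The oracle $K$ decides whether a search terminates. So in this case a program $v(w)$ for $\rho0^\infty$ is given by a function $v$ partial recursive in $K$.

If $w$ serves $n$, it follows that $u(w)>n$, or that $v(w)$ is defined and exceeds $n$. By optimality, $\beta(n)\le|w|+O(1)$. ∎

So a smallest amount of nonconstructivity does exist, up to an additive constant, once nonrecursive bounds are admitted. In [6] the lower bound $\log g_{inv}$ is noted, where $g$ dominates all recursive functions and $g_{inv}(n)=\min\{y\mid g(y)\ge n\}$. For general such $g$, this should be read as a statement about recursive $d$ only. Indeed, $g$ may be strictly increasing and recursive in $K$. Describing $g(2^k)$ by $k$ then gives $\beta(n)\le\log\log g_{inv}(n)+O(1)$ for large $n$.

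Next we consider indexed families. Let $\psi\in\mathcal R^2$. For $f\in\mathcal R_\psi$, let $\mu(f,t)$ be the least $i$ with $\psi_i^t=f^t$. This is the hypothesis of identification by enumeration [7]. It is nondecreasing in $t$ and converges to $\min_\psi f$.

Let $\nu_N(t)$ be the number of different strings $\psi_i^t$, $i<N$. It is nondecreasing in $t$ and lies between $1$ and $N$. Moreover,
$$\mu(f,t)<\mu(f,t')<N\quad\text{implies}\quad\nu_N(t)<\nu_N(t'),\tag{3}$$
because the two functions conjectured agree up to $t$ but not up to $t'$.

For fixed $N$, let $W_N$ be the learner that outputs $?$ until $\nu_N$ has reached its final value, and $\mu(f,t)$ afterwards. By (3) it outputs at most one number below $N$. So it makes at most $\max\{0,n+1-N\}$ mind changes on each of $\psi_0,\dots,\psi_n$.

To save mind changes at many scales with little help, we let several learners work in shifts. Only those on duty update their hypotheses.

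**Lemma 6.** *Let $\psi\in\mathcal R^2$, $r,s\ge1$, $M=4rs$, $1\le J\le2^s$, and $N_1,\dots,N_J\ge MJ$. One can effectively construct $M$ learners, each of which on input $f^t$ either outputs $\mu(f,t)$ or repeats, with the following property. For every $j$, one of them $\psi$-minimally identifies every $f\in\mathcal R_\psi$ and outputs on each such $f$ at most $N_j/r$ different numbers below $N_j$.*

*Proof.* We define sets $D_t\subseteq\{0,\dots,M-1\}$ of size at most $s$, independently of $f$. Learner $w$ outputs $\mu(f,t)$ if $w\in D_t$, and repeats otherwise.

Call $w$ *$j$-exhausted at time $t$* if
$$|\{\nu_{N_j}(t')\mid t'<t,\ w\in D_{t'}\}|>N_j/r .$$
Exhaustion is permanent. Call a set *admissible* if for every $j$ it has a member that is not $j$-exhausted. Let $D_0=\{0\}$. Let $D_t=D_{t-1}$ if this set is admissible at time $t$. Otherwise let $D_t$ be the first admissible set of size at most $s$.

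We show that such a set exists. Every change of the set is caused by a newly exhausted pair $(w,j)$, so there are at most $MJ$ changes. For each $j$, the times before $t$ therefore split into at most $N_j+MJ\le2N_j$ intervals on which both the set and $\nu_{N_j}$ are constant. The cardinalities displayed above thus sum, over all $w$, to at most $2sN_j$. Hence fewer than $2rs=M/2$ learners are $j$-exhausted.

Choose $s$ learners independently and uniformly at random. The probability that for some $j$ all of them are $j$-exhausted is less than $J2^{-s}\le1$. So an admissible set exists.

From some time on, $D_t$ equals a fixed set $D$, which stays admissible. Since $D$ is finite, for every $j$ some $w\in D$ is never $j$-exhausted. This learner outputs $\mu(f,t)$ for all large $t$. By (3), it outputs at most $N_j/r$ different numbers below $N_j$. ∎

**Theorem 7.** *Let $0<\varepsilon<1$ and $m(n)\ge\lfloor\varepsilon n\rfloor$ for all $n$. For every $\psi\in\mathcal R^2$, the family $\mathcal R_\psi$ can be $\psi$-minimally identified with nonconstructivity $\log\log(L_m(n)+2)+O(1)$ and $m$ mind changes.*

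*Proof.* Suppose first that the sequence in Definition 3(2) ends with $a_j$. Then $n-a_j\le m(n)$ for all $n$, and $W_{a_j+1}$ succeeds without help.

Now let the sequence be infinite. Since $b_j-a_j\ge m(b_j)+1>\varepsilon b_j$, we have $a_{j+1}>a_j/(1-\varepsilon)$. So $a_j$ grows at least exponentially in $j$.

Put $r=\lceil2/\varepsilon\rceil$. For $s=2^k$, apply Lemma 6 to the numbers $N_j=2a_j$ with $2^{s/2}\le j<2^s$. By the growth of $a_j$, there is a $k_0\ge1$ such that for all $k\ge k_0$ these numbers are at least $4rs2^s$, as required.

Only finitely many $n$ satisfy $L_m(n)<2^{2^{k_0-1}}$. The word $0$ serves them by selecting $W_N$ for a sufficiently large fixed $N$. The subsequent words select, in order, the learners obtained for $k=k_0,k_0+1,\dots$.

For any other $n$, put $j=L_m(n)$. By Definition 3,
$$a_j\le n+1\qquad\text{and}\qquad n-a_j\le m(n).$$
Take $k\ge k_0$ with $2^{2^{k-1}}\le j<2^{2^k}$, and take the learner that Lemma 6 provides for $N_j$. Its help-word satisfies $w\le8r2^k\le16r\log j$, which gives the stated length.

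On each of $\psi_0,\dots,\psi_n$, the hypotheses of this learner are nondecreasing and at most $n$. So its number of mind changes is at most
$$2a_j/r+\max\{0,\,n+1-2a_j\}-1 .$$
If $n\ge2a_j$, this is at most $n-a_j\le m(n)$. Otherwise it is at most $\varepsilon a_j-1\le\varepsilon n$, and the number of mind changes, being an integer, is at most $\lfloor\varepsilon n\rfloor\le m(n)$. ∎

This bound cannot be improved. The idea is to reserve one interval $[a_j,b_j]$ for every *set* of learners, and to find the right set by a fixed point argument.

**Theorem 8.** *For every $m$ there is a $\psi\in\mathcal R^2$ such that, whenever $\mathcal R_\psi$ is $\psi$-minimally identified with nonconstructivity $d$ and $m$ mind changes, we have $d(n)\ge\log\log(L_m(n)+2)-O(1)$ for all $n$.*

*Proof.* If $L_m$ is bounded, there is nothing to show. So assume that the intervals $[a_j,b_j]$ partition $\mathbb N$. Enumerate learners by $A_{2^e(2w+1)-1}=S_e(\cdot,w)$.

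Let $E_0=\emptyset$. For $2^M\le j<2^{M+1}$, let $E_j$ be the set of all $u<M$ such that the binary digit of $j$ of weight $2^u$ is $0$. In this range of $j$, every subset of $\{0,\dots,M-1\}$ occurs exactly once, and $E_{j'}\subseteq E_j$ implies $j'\ge j$.

Let $f_j$ be the function with $f_j(0)=j$ and value $0$ elsewhere. We define $\psi_i$ for $i\in[a_j,b_j]$ as follows. Put $\psi_i(0)=j$, and set a pointer $p$ to $a_j$. At stage $x=1,2,\dots$, test whether

- $p<b_j$, and
- for every $u\in E_j$ there is a $t\le x$ such that $A_u(f_j^t)=p$ is computed within $x$ steps.

If so, put $\psi_p(x)=1$ and increase $p$ by one. All remaining values at $x$ are $0$. This defines a numbering $\psi\in\mathcal R^2$.

By construction $\psi_{b_j}=f_j$, and the final value of the pointer is $\min_\psi f_j$. Suppose that all $A_u$, $u\in E_j$, identify $f_j$ $\psi$-minimally. Then the pointer cannot stop below $b_j$. So each of these learners outputs all of $a_j,\dots,b_j$ on $f_j$ and makes at least $b_j-a_j>m(b_j)$ mind changes.

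Fix $M\ge1$. For $2^M\le j<2^{M+1}$, let $G_j$ be the set of all $u<M$ such that $A_u$ identifies each of $\psi_0,\dots,\psi_{b_j}$ $\psi$-minimally, with any number of mind changes. Let $\pi(j)$ be the number in the same range with $E_{\pi(j)}=G_j$. The sets $G_j$ decrease, so $\pi$ is nondecreasing.

A nondecreasing map of a finite interval into itself has a fixed point. Thus $G_j=E_j$ for some $j$ in this range. The learners $A_u$ with $u\in G_j$ then make more than $m(b_j)$ mind changes on $\psi_{b_j}$. The other $A_u$ with $u<M$ fail on one of $\psi_0,\dots,\psi_{b_j}$.

So if $w$ serves $b_j$ for the strategy $S_e$, then $2^e(2w+1)-1\ge M$, and hence $|w|\ge\log M-e-2$.

Given $n$ with $L_m(n)\ge4$, take $M=\lfloor\log L_m(n)\rfloor-1$. The fixed point satisfies $j<L_m(n)$, so $b_j\le n$. Therefore $d(n)\ge d(b_j)\ge\log M-e-2$. Smaller values of $L_m(n)$ are absorbed by the constant. ∎

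For $m(n)=\lfloor\varepsilon n\rfloor$ with rational $0<\varepsilon<1$, Theorems 7 and 8 give the worst-case amount $\log\log\log n\pm O(1)$. For $m(n)=n-\lfloor\sqrt n\rfloor$ we have $b_j=(a_j+1)^2$, and the amount is $\log\log\log\log n\pm O(1)$. In general, $L_m$ is bounded if and only if $n-m(n)$ is bounded above. So in the worst case, every unbounded saving over identification by enumeration needs unbounded help.

Finally, we show that the triple logarithm disappears if any correct $\psi$-program is accepted. The proof uses the known fact that random choice among consistent hypotheses reduces the expected number of mind changes to a logarithm (cf. [4]). We need one choice that is good for all targets simultaneously.

**Theorem 9.** *For every $\psi\in\mathcal R^2$ and every rational $\varepsilon>0$, the family $\mathcal R_\psi$ can be identified with respect to $\psi$ with constant nonconstructivity and $\lfloor\varepsilon n\rfloor$ mind changes.*

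*Proof.* Choose $Q\ge1$ with $2\log(Q+1)\le\varepsilon Q/2$, and divide $\mathbb N$ into consecutive blocks of size $Q$. A linear order $\prec$ on the residues modulo $Q$ orders every block.

The learner belonging to $\prec$ outputs, on input $f^t$, the $\prec$-first $i$ in the block of $\mu(f,t)$ with $\psi_i^t=f^t$. It abandons a hypothesis only when the data contradict it, and it converges to a program of $f$.

For a block $B$, consider the decreasing sets $C_t=\{i\in B\mid\psi_i^t=f^t\}$. Let $X_B(f)$ be the number of different $\prec$-first elements of the nonempty ones. List $B$, independently of $\prec$, so that every $C_t$ is an initial segment of the list. Each element counted is then a *record*, that is, it is $\prec$-smaller than all earlier elements of the list.

For a uniformly random order, the events that the $k$th element is a record are independent and have probability $1/k$. Hence
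$$\mathbb E\,2^{X_B(f)}\le\prod_{k=1}^Q\Bigl(1+\frac1k\Bigr)=Q+1 .$$

If $i$ lies in the smallest nonempty $C_t$, then all nonempty sets $C_t$ also arise for the target $\psi_i$. So $Y_B=\max_f X_B(f)$ equals $\max_{i\in B}X_B(\psi_i)$. It follows that $\mathbb E\,2^{Y_B}\le Q(Q+1)$, and Jensen's inequality gives $\mathbb E\,Y_B\le\varepsilon Q/2$.

At most $n/Q+1$ blocks meet $\{0,\dots,n\}$. For $n\ge Q$, some order therefore makes the sum of their $Y_B$ at most $\varepsilon(n+Q)/2\le\varepsilon n$. This order serves $n$. All $n<Q$ are served by $W_Q$. Thus $Q!+1$ help-words suffice. ∎

## 4. Conclusions

We have measured how much help is needed to keep the number of mind changes within a given nondecreasing recursive bound $m$. For the class $\mathcal R$ in a Kolmogorov numbering the answer is $\log I_m(n)\pm O(1)$. This connects the logarithmic amount for finite learning with the arbitrarily slow amounts found by Freivalds and Zeugmann for learning in the limit. Below all these rates lies $\beta$, which is optimal in every Gödel numbering when mind changes are unrestricted.

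For a bound of $\lfloor\varepsilon n\rfloor$ mind changes, with rational $0<\varepsilon<1$, three problems are now separated. Up to additive constants, learning $\mathcal R$ in a Kolmogorov numbering takes $\log\log n$ bits. Learning minimal programs in an indexed family takes $\log\log\log n$ bits in the worst case. Learning arbitrary programs in an indexed family takes a constant number of bits.

Theorem 7 assumes that $m$ grows at least linearly. We leave open the exact worst-case amount for minimal identification of indexed families under general sublinear bounds.
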